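# Slow persuasion by concavification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does the value of slow persuasion solve its Hamilton–Jacobi–Bellman equation? Escudé and Sinander (2023) proved that it does so in the viscosity sense, in a binary-state Brownian model with a bounded and piecewise continuous flow payoff. I give a short proof of their theorem, requiring only that the flow payoff be bounded, Borel, and continuous at the two degenerate beliefs. One application of Itô's formula shows that, after a change of variables familiar from optimal stopping, the value is the concave envelope of the flow payoff. The theorem then follows in a few lines. The proof uses neither Bellman's principle of optimality, nor a comparison principle, nor any theorem about optimal stopping.

## 1 Introduction

Static persuasion is solved by drawing straight lines. When the state is binary, any line above the sender's payoff bounds her value from above, and any chord of her payoff is attainable. These two bounds meet at the concave envelope (Kamenica & Gentzkow, 2011).

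Slow persuasion appears to be harder. In the model of Escudé and Sinander (2023), henceforth ES, a sender controls the speed of a Brownian belief martingale, subject to a cap, while earning a flow payoff that depends on the current belief. The payoff can jump and the belief can be frozen, so the value can have kinks. The main theorem of ES says that the value is nonetheless a continuous viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation, provided the (bounded) flow payoff is piecewise continuous.

In this paper, I prove their theorem by the static argument. The role of straight lines is played by *arcs*: solutions of the linear equation that governs payoffs while information arrives at full speed. An arc that meets the flow payoff at two beliefs is attainable between them, since the sender can run at full speed until one of them is reached. An arc that lies above the flow payoff is automatically convex, and therefore bounds the payoff of *every* strategy. A single Itô computation yields both facts (Lemma 1).

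A change of variables turns arcs into straight lines, and thus turns the value into a concave envelope (Proposition 1). So at interior beliefs, the value is continuous and is touched from above by an arc, and it coincides locally with an arc wherever it stays clear of the flow payoff. The last two properties give the super- and sub-solution inequalities, respectively.

The argument never looks at individual discontinuities. It therefore delivers the theorem for any bounded Borel flow payoff that is continuous at beliefs 0 and 1 (Theorem 1). It does rely on the belief being one-dimensional.

### 1.1 Related literature

The only earlier proof of the theorem that I know of is that of ES (their appendix A). It starts from Bellman's principle of optimality at stopping times, imported together with the attendant measurability results from Pham (2009, Theorem 3.3.1). It then has three parts: a small-time limit for the lower semi-continuous envelope of the value, a contradiction argument with near-optimal controls for the upper envelope, and a hitting-time argument that the two envelopes agree. None of these steps is needed here. Only my treatment of the beliefs 0 and 1 follows theirs.

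The geometry that I use comes from optimal stopping. The change of variables is that of Dayanik and Karatzas (2003), who built on Dynkin and Yushkevich (1969). Closest is Lamberton and Zervos (2013), who show for non-negative Borel rewards that the value of stopping a one-dimensional diffusion is the infimum of the reward's harmonic majorants, and who absorb flow payoffs by subtracting a particular solution. Harmonic majorants were used earlier by Beibel and Lerche (1997) and Christensen and Irle (2011). The formula in Proposition 1 is the one that this theory gives for a sender who may only choose when to stop, and ES deduce from their theorem that such strategies suffice.

My contribution is thus the short derivation, rather than the formula. A proof by way of stopping theory would first develop that theory, and then verify that its kinked solution also bounds the payoffs from variable speeds. Lemma 1 replaces both stages, because it compares the control problem directly with one arc at a time, and arcs have no kinks.

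There are other approaches to irregular control problems. Bassan and Ceci (2002) and Kuvalekar and Lipnowski (2020) apply viscosity methods to discontinuous payoffs. Bayraktar and Sîrbu (2013) avoid Bellman's principle, but their method needs a comparison principle, and ES report knowing of none for piecewise continuous payoffs. Criens (2024) allows measurable coefficients but assumes uniform ellipticity, which rules out freezing the belief.

### 1.2 Roadmap

The model and the theorem are stated in §2. The proof occupies §3, which concavifies the value, and §4, which derives the viscosity property. In §5, which the proof does not use, I recover ES's description of where the value is smooth.

## 2 Model

### 2.1 The sender's problem

Fix $r,\sigma,\bar\lambda>0$ and a bounded Borel flow payoff $u:[0,1]\to\mathbf R$. The belief $p_t\in[0,1]$ evolves according to

$$
\mathrm dp_t=\sqrt{\lambda_t}\,\frac{p_t(1-p_t)}{\sigma}\,\mathrm dB_t ,
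$$

where $B$ is a standard Brownian motion. A *strategy* is a measurable $[0,\bar\lambda]$-valued process $(\lambda_t)$ adapted to the filtration generated by the belief. The sender's value is

$$
v(p_0):=\sup_{(\lambda_t)}\ \mathbf E\left(r\int_0^\infty e^{-rt}u(p_t)\,\mathrm dt\right).
$$

The value is bounded, and $v\ge u$ because $\lambda\equiv0$ is available. Under any strategy, the belief is a bounded continuous martingale. If it starts in $(0,1)$, then it stays there: each of $p_t$ and $1-p_t$ solves an equation $\mathrm dY_t=Y_t\eta_t\,\mathrm dB_t$ with $\eta$ bounded, so equals its initial value times an exponential.

### 2.2 The HJB equation and viscosity solutions

The HJB equation is

$$
w=u+\kappa\max\{0,w''\},
\qquad\text{where}\quad
\kappa(p):=\bar\lambda\,\frac{p^2(1-p)^2}{2r\sigma^2}.
\tag{HJB}
$$

Write $u^\star$ and $u_\star$ for the upper and lower semi-continuous envelopes of $u$. The solution concept is that of ES.

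**Definition 1.** A function $w:[0,1]\to\mathbf R$ is a *viscosity solution* of (HJB) iff it is continuous and, for every twice continuously differentiable $\phi:(0,1)\to\mathbf R$ and every $p\in(0,1)$,

- (sub-solution) if $w-\phi$ has a local maximum at $p$, then $w(p)\le u^\star(p)+\kappa(p)\max\{0,\phi''(p)\}$;
- (super-solution) if $w-\phi$ has a local minimum at $p$, then $w(p)\ge u_\star(p)+\kappa(p)\max\{0,\phi''(p)\}$.

**Theorem 1.** Let $u$ be bounded, Borel, and continuous at $0$ and $1$. Then $v$ is a viscosity solution of (HJB), and $v=u$ on $\{0,1\}$.

This contains Theorem 1 of ES. They assume that $u$ is *piecewise continuous*, meaning that its discontinuity set is a discrete subset of $(0,1)$. Such a function is continuous at $0$ and $1$, and is Borel because it has only countably many discontinuities. Boundedness is automatic in their game and is used in their proof. Appendix C shows that the theorem is false without it.

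## 3 The sender's value function

In this section, $u$ need only be bounded and Borel, and all functions of the belief are considered on $(0,1)$.

### 3.1 Arcs

At full speed, the counterpart of (HJB) is the linear equation

$$
h=u+\kappa h''. \tag{L}
$$

Let $\xi>1$ satisfy $\xi(\xi-1)=2r\sigma^2/\bar\lambda$. As ES note, the homogeneous equation $H=\kappa H''$ is solved by

$$
H_1(p):=p^{\xi}(1-p)^{1-\xi}
\qquad\text{and}\qquad
H_2(p):=p^{1-\xi}(1-p)^{\xi}.
$$

Their Wronskian is $H_1'H_2-H_1H_2'=2\xi-1$, so variation of constants gives the particular solution

$$
g(p):=\frac1{2\xi-1}\int_{1/2}^{p}\bigl[H_2(p)H_1(q)-H_1(p)H_2(q)\bigr]\frac{u(q)}{\kappa(q)}\,\mathrm dq .
$$

**Definition 2.** An *arc* is a function $h=g+\alpha H_1+\beta H_2$, where $\alpha,\beta\in\mathbf R$.

An arc $h$ solves (L) in the following sense: it is continuously differentiable, and $h'$ is an indefinite integral of the locally bounded Borel function $h'':=(h-u)/\kappa$. For any function with this much regularity, Itô's formula

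$$
\mathrm dh(p_t)=h'(p_t)\,\mathrm dp_t+\tfrac12h''(p_t)\,\mathrm d\langle p\rangle_t \tag{1}
$$

holds in its usual form. (This is standard; see Karatzas and Shreve (1991, §3.7), or the short derivation in appendix A.)

### 3.2 Two bounds

**Lemma 1.** Let $h$ be an arc.

(a) If $h\ge u$ on $(0,1)$, then $h\ge v$ on $(0,1)$.

(b) If $h=u$ at two beliefs $x<y$ in $(0,1)$, then $h\le v$ on $[x,y]$.

*Proof.* Fix $p_0\in(0,1)$ and a strategy. By (1) and (L), the drift of $h(p_t)$ is $r(\lambda_t/\bar\lambda)(h-u)(p_t)$. Hence

$$
M_t:=e^{-rt}h(p_t)+r\int_0^te^{-rs}u(p_s)\,\mathrm ds
+r\int_0^te^{-rs}\Bigl(1-\frac{\lambda_s}{\bar\lambda}\Bigr)(h-u)(p_s)\,\mathrm ds
$$

is a local martingale with $M_0=h(p_0)$.

For (a), the last integral is non-negative and $h\ge\inf u$. So $M$ is bounded below, and is therefore a supermartingale. It follows that

$$
h(p_0)\ \ge\ \mathbf E(M_t)\ \ge\ e^{-rt}\inf u+\mathbf E\left(r\int_0^te^{-rs}u(p_s)\,\mathrm ds\right).
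$$

Let $t\to\infty$, and take the supremum over strategies.

For (b), let $p_0\in[x,y]$ and use the strategy $\lambda_t=\bar\lambda\,\mathbf 1_{(x,y)}(p_t)$, under which the belief is the full-speed diffusion stopped on reaching $\{x,y\}$. At every time, either $\lambda_s=\bar\lambda$ or $h(p_s)=u(p_s)$, so the last integral vanishes. Since the belief stays in $[x,y]$, $M$ is bounded, and so $h(p_0)=\mathbf E(M_t)$. Letting $t\to\infty$ shows that this strategy pays exactly $h(p_0)$. ∎

### 3.3 Characterisation of the value

The map $Z(p):=H_1(p)/H_2(p)=[p/(1-p)]^{2\xi-1}$ is an increasing diffeomorphism from $(0,1)$ onto $(0,\infty)$. For any $w:(0,1)\to\mathbf R$, define $\widehat w:(0,\infty)\to\mathbf R$ by

$$
\widehat w(Z(p)):=\frac{w(p)-g(p)}{H_2(p)} .
$$

Since $g$ and $H_2>0$ are continuous, this change of variables preserves pointwise inequalities, continuity and semi-continuous envelopes. It sends the arc $g+\alpha H_1+\beta H_2$ to the line $z\mapsto\alpha z+\beta$. Lemma 1 therefore says that

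(a) every line that majorises $\widehat u$ also majorises $\widehat v$, and

(b) every chord of $\widehat u$ lies weakly below $\widehat v$.

These are the two bounds of static persuasion. Write $\operatorname{cav}$ for the least concave majorant.

**Proposition 1 (concavification).** If $u$ is bounded and Borel, then $\widehat v=\operatorname{cav}\widehat u$. Moreover, at each $p\in(0,1)$,

(i) $v$ is continuous;

(ii) some arc $h\ge v$ has $h(p)=v(p)$;

(iii) if $v(p)>u^\star(p)$, then $v$ coincides with an arc on a neighbourhood of $p$.

*Proof.* Let $z:=Z(p)$. For any $0<x<z<y$, (b) rearranges to

$$
\frac{\widehat u(y)-\widehat v(z)}{y-z}\ \le\ \frac{\widehat v(z)-\widehat u(x)}{z-x}.
$$

Choose a real number $k$ between the supremum of the left-hand side over $y$ and the infimum of the right-hand side over $x$. The line through $(z,\widehat v(z))$ with slope $k$ then majorises $\widehat u$ on both sides of $z$, and also at $z$ because $v\ge u$. By (a), it majorises $\widehat v$. This proves (ii).

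Since $z$ was arbitrary, it follows from (a) that $\widehat v$ is the pointwise minimum of the lines that majorise $\widehat u$. That is, $\widehat v=\operatorname{cav}\widehat u$. A finite concave function on an open interval is continuous, which gives (i).

For (iii), use (i) to find $0<x<z<y$ and a constant $c$ such that $\widehat u<c<\widehat v$ on $[x,y]$. Let $\ell$ be the line that agrees with $\widehat v$ at $x$ and $y$. On $[x,y]$, we have $\ell>c>\widehat u$. Off $[x,y]$, concavity gives $\ell\ge\widehat v\ge\widehat u$. Hence $\ell\ge\widehat v$ everywhere, by (a). But concavity also gives $\ell\le\widehat v$ on $[x,y]$, so $\widehat v=\ell$ there. ∎

**Two-action example.** The leading example of ES has $u(p)=(3p-1)\mathbf 1_{[2/3,1]}(p)$. Consider two arcs through the point $(2/3,1)$. The one with slope $3$ equals $u$ to the right of $2/3$. The one with slope $9\xi/2-3$ equals $H_1/H_1(2/3)>0$ to the left. If information is slow enough that $\xi>4/3$, then the second is the steeper. Since distinct arcs meet at most once, both then majorise $u$. By Lemma 1(a), both touch $v$ from above at $2/3$, which explains the kink that ES find there.

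## 4 Proof of Theorem 1

Proposition 1 reduces the viscosity inequalities to the following fact about arcs.

**Lemma 2.** Let $h$ be an arc, and let $\phi$ be twice continuously differentiable. If $h-\phi$ has a local minimum at $p\in(0,1)$, then $h(p)\ge u_\star(p)+\kappa(p)\phi''(p)$. If it has a local maximum at $p$, then $h(p)\le u^\star(p)+\kappa(p)\phi''(p)$.

*Proof.* By (L), we have $\kappa\,(h''-\phi'')\le h-u_\star-\kappa\phi''$. The right-hand side is upper semi-continuous, so if it is negative at $p$, then it is negative near $p$. In that case $h-\phi$ is strictly concave near $p$, and cannot have a local minimum there. The second claim is symmetric. ∎

*Proof of Theorem 1.* *Continuity and the boundary condition.* By Proposition 1(i), $v$ is continuous on $(0,1)$. Since $u$ is bounded and continuous at $0$, for each $\varepsilon>0$ there is a $K$ such that $|u(p)-u(0)|\le\varepsilon+Kp$ for all $p\in[0,1]$. Every strategy has $\mathbf E(p_t)=p_0$, so $|v(p_0)-u(0)|\le\varepsilon+Kp_0$ for all $p_0\in[0,1]$. Thus $v(0)=u(0)$, and $v$ is continuous at $0$. The belief $1$ is symmetric.

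*Super-solution.* Let $v-\phi$ have a local minimum at $p\in(0,1)$, and take the arc $h$ from Proposition 1(ii). Then $h-\phi$ also has a local minimum at $p$, so Lemma 2 gives

$$
v(p)=h(p)\ge u_\star(p)+\kappa(p)\phi''(p).
$$

Together with $v(p)\ge u(p)\ge u_\star(p)$, this is the required inequality.

*Sub-solution.* Let $v-\phi$ have a local maximum at $p\in(0,1)$. If $v(p)\le u^\star(p)$, then there is nothing to prove. Otherwise $v$ coincides with an arc near $p$ by Proposition 1(iii), and Lemma 2 gives $v(p)\le u^\star(p)+\kappa(p)\phi''(p)$. ∎

## 5 Smoothness of the value

ES combine their theorem with a comparison principle to obtain their Proposition 1, on which their economic results rest. That proposition can also be read off from the arcs.

Let $D$ be the set of discontinuities of $u$. Let $C$ be the set of $p\in(0,1)$ at which $v$ is *locally strictly convex*: for all $x<p<y$ close enough to $p$, $v(p)$ lies strictly below the chord of $v$ over $[x,y]$.

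This definition does not guarantee that $C$ is open. I therefore regard $v'$ as a function on the set where it exists, take $v''$ to be the derivative of that function, and read continuity on a set as continuity of the restriction. On open sets, these are the usual meanings.

**Proposition 2 (ES, Proposition 1).** Let $u$ be bounded, piecewise continuous and upper semi-continuous. Then $v$ is continuous, and:

(i) $u\le v\le\operatorname{cav}u$, with equalities on $\{0,1\}$;

(ii) $v=u$ on $(0,1)\setminus C$;

(iii) on $C$, $v$ is continuously differentiable and strictly below $\operatorname{cav}u$;

(iv) on $C\setminus D$, $v$ is twice continuously differentiable and satisfies $v=u+\kappa v''$.

Appendix B contains the proof.

## Appendices

### A Proof of formula (1)

By localisation, we may assume that the belief stays in a compact interval $I\subset(0,1)$. For a bounded Borel $f:I\to\mathbf R$, let $F(p):=\int_{p_0}^p\int_{p_0}^q f(s)\,\mathrm ds\,\mathrm dq$. Consider the class of $f$ for which, for each $t$,

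$$
F(p_t)=\int_0^tF'(p_s)\,\mathrm dp_s+\frac12\int_0^tf(p_s)\,\mathrm d\langle p\rangle_s\qquad\text{a.s.}
$$

This class contains every continuous $f$, by the classical Itô formula. It is closed under bounded pointwise limits. Indeed, along such a limit $F$ and $F'$ converge uniformly, so the stochastic integral converges in $L^2$, while the last integral converges by bounded convergence. The class therefore contains every bounded Borel $f$. Now take $f=h''$, for which $h-F$ is affine. ∎

### B Proof of Proposition 2

Continuity is part of Theorem 1. Since the belief is a martingale, Jensen's inequality gives $v\le\operatorname{cav}u$. The bound $u(p)\le u(0)+\varepsilon+Kp$ from §4 gives $(\operatorname{cav}u)(0)=u(0)$, and likewise at $1$. This proves (i).

Suppose that $v(p)>u(p)$ at some $p\in(0,1)$. As $u=u^\star$, Proposition 1(iii) shows that near $p$, $v$ is an arc lying strictly above $u$. By (L), it is strictly convex there, so $p\in C$. This proves (ii). If in addition $p\notin D$, then $v''(p)$ exists and satisfies the equation in (iv), by the fundamental theorem of calculus.

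For each $q\in(0,1)$, let $h_q$ be an arc that touches $v$ from above at $q$. Fix $p\in C$. The chords of $v$ lie weakly below the concave function $\operatorname{cav}u$, so $v(p)<(\operatorname{cav}u)(p)$. Close to $p$, each left difference quotient of $v$ at $p$ is smaller than each right one. Hence there is an affine function $\ell$ of the belief such that

$$
\ell\le v\le h_p\quad\text{near }p,\qquad\text{with equalities at }p .
$$

So $v$ is differentiable at $p$, with $v'(p)=\ell'=h_p'(p)$. A finite concave function on an open interval is differentiable off a countable set, and its derivative is continuous on the set where it exists (Rockafellar, 1970, Theorem 25.3). The function $v=g+H_2\cdot(\widehat v\circ Z)$ inherits both properties. This proves (iii).

It remains to verify the equation in (iv) at a $p\in C\setminus D$ with $v(p)=u(p)$, where it reads $v''(p)=0$. Let $q\to p$ through points at which $v$ is differentiable, and put $\delta:=|q-p|$. At $q$, the arc $h_q$ has value $v(q)\to v(p)$ and slope $v'(q)\to v'(p)$. Since the Wronskian is non-zero, the coefficients $(\alpha,\beta)$ of $h_q$ converge to those of $h_p$. As $h_p(p)=u(p)$ and $u$ is continuous at $p$, (L) then shows that $h_p''$ and $h_q''$ are $o(1)$ uniformly on $[p-2\delta,p+2\delta]$. Integrating twice gives

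$$
0\le(v-\ell)(q)\le(h_p-\ell)(q)=o(\delta^2)
$$

and, because $h_q\ge v\ge\ell$ near $p$,

$$
0\le(h_q-\ell)(q\pm\delta)=(v-\ell)(q)\pm\delta\,[v'(q)-v'(p)]+o(\delta^2).
$$

Using both signs yields $v'(q)-v'(p)=o(\delta)$, as required. Thus $v''=(v-u)/\kappa$ throughout $C\setminus D$, and the right-hand side is continuous there. ∎

### C Boundedness cannot be dropped

Let $u(p):=-(p-1/2)^{-2}$ for $p\ne1/2$, and $u(1/2):=0$. This function is upper semi-continuous and has just one discontinuity.

Fix $p_0\ne1/2$ and a strategy with finite payoff, and let $\tau$ be the first time at which the belief equals $1/2$. We have $\int_0^t|u(p_s)|\,\mathrm ds<\infty$ a.s. for every $t$, so $N_t:=\int_0^{t\wedge\tau}(p_s-1/2)^{-1}\,\mathrm dp_s$ is a well-defined continuous local martingale. The process $Y_t:=p_{t\wedge\tau}-1/2$ solves $\mathrm dY_t=Y_t\,\mathrm dN_t$, so it never vanishes. Hence the belief remains on one side of $1/2$, where $u$ is concave, and Jensen's inequality bounds the payoff by $u(p_0)$.

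Since also $v(1/2)=0$, we have $v=u$. This function is discontinuous, so is not a viscosity solution. ∎
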